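# Sharp Thresholds and a Poisson Limit for Correlation Pursuit in Index Models with Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation pursuit (COP) is a stepwise procedure that selects the predictors of an index model without specifying the link function. Its selection consistency was proved for $p=o(n^{1/2})$ predictors, with thresholds that depend on unknown constants. This article analyses the same algorithm for normal predictors with covariance eigenvalues bounded away from zero and infinity, a fixed number of indices and a fixed number $H$ of slices. Suppose that $s$ predictors are relevant and that COP uses $H-1$ directions. If $n\ge Cs\log p$, thresholds slightly above $2\log p$ give exact selection from every small initial set, under an explicit signal condition. For uncorrelated predictors, COP admits no better constant in that condition. If $s=o(p)$ and $s(\log p)^{H+3}=o(n)$, then under the same signal condition the Bonferroni $\chi^2$ threshold is asymptotically exact for the entire search: all relevant predictors are kept, and the number of false selections is asymptotically Poisson. Versions with fewer directions hold under a coverage condition, with $s^2\log(es)$ replacing $s$ in the sample size requirements.

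**Keywords:** variable selection; sliced inverse regression; stepwise regression; exact recovery; Poisson approximation

## 1. Introduction

Many regression problems have far more predictors than observations and no credible parametric model. Sufficient dimension reduction treats them by assuming only that a response $Y$ depends on $X\in\mathbb R^p$ through a few linear combinations,

$$Y\perp X\mid B'X,\qquad B\in\mathbb R^{p\times d}.\tag{1}$$

We take $B$ to be a basis of the central subspace. The relevant predictors correspond to the nonzero rows of $B$. Their index set is denoted by $T$ and their number by $s$.

Zhong, Zhang, Zhu and Liu (2012) proposed correlation pursuit (COP) for estimating $T$. It adds and deletes predictors according to their effect on the eigenvalues of sliced inverse regression (SIR; Li 1991). Their Theorems 3.3 and 3.4 give selection consistency when the squared coefficients are at least of order $n^{-\xi_0}$ and $p=o(n^{\varrho_0})$ with $\varrho_0+\xi_0<1/2$. The thresholds there are of order $n^{1-\xi_0}$ and involve unknown constants. The $\chi^2$ thresholds used in practice are justified only for a single step.

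Later work on stepwise SIR left these gaps open. Jiang and Liu (2014) analysed a likelihood ratio version under the same growth restriction on $p$, and reached larger $p$ by preliminary marginal screening. Yu, Dong and Zhu (2016) proved that stepwise trace pursuit is selection consistent for fixed $p$, and that its forward version retains all relevant predictors when $p$ grows exponentially.

Other methods have stronger guarantees. In single index models, exact selection from order $s\log p$ observations is known for identity covariance (Neykov, Lin and Liu 2016) and under an irrepresentable condition (Neykov, Liu and Cai 2016). Yu, Dong and Shao (2016) and Tang et al. (2023) gave further consistent selectors in high dimensions. Lin, Zhao and Liu (2018) and Tan, Shi and Yu (2020) studied estimation of the directions. For linear models, stepwise searches were analysed up to design-dependent constants by Wang (2009) and Zhang (2011). Ke and Wang (2022) found exact constants for Gram matrices made of $2\times2$ blocks.

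In this article, we prove three results about COP for normal predictors with a well-conditioned covariance matrix and fixed slices. We describe them for $H-1$ directions.

1. If $n\ge Cs\log p$ and the signals exceed an explicit level of order $\sqrt{\log p/n}$, thresholds just above the risk inflation value $2\log p$ (Foster and George 1994) make $T$ the only sparse set at which COP can stop. The search reaches $T$ in $O[s\log\{n/(s\log p)\}]$ iterations.
2. If also $s=o(p)$ and $s(\log p)^{H+3}=o(n)$, the thresholds can be lowered to the upper $\alpha/p$ quantile of a $\chi^2$ law. The number of false selections then converges to a Poisson law with mean $\alpha$, whatever the covariance matrix in the class.
3. For uncorrelated predictors and $s\le p^{1-\epsilon}$, the signal level is sharp for COP to first order.

No irrepresentable condition, sparsity of the covariance matrix or screening step is needed. We know of no earlier limit law for the output of an addition and deletion search in an index model with $p\gg n$.

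Section 2 recalls COP and defines the signal strength. Section 3 states the results, Section 4 considers tuning, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Correlation Pursuit for Variable Selection

### 2.1. Profile correlations and signal strength

Divide the range of $Y$ into $H$ slices and put $q=H-1$. Let $\phi(Y)\in\mathbb R^q$ be constant on slices, with mean zero and identity covariance. Write $\Sigma=\mathrm{Cov}(X)$, normalize $B'\Sigma B=I_d$, and define

$$\Lambda=\mathrm{Cov}\{B'X,\phi(Y)\},\qquad \Omega=I_q-\Lambda'\Lambda,\qquad b=B\Lambda\Omega^{-1/2}.$$

The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $\Lambda\Lambda'$ are the squared profile correlations for this slicing. If $\eta_1,\dots,\eta_r$ are the corresponding SIR directions, the $j$th row of $b$ satisfies $\|b_j\|^2=\sum_k\eta_{jk}^2\lambda_k/(1-\lambda_k)$.

Let $\Sigma_{tu\cdot A}$ be the partial covariance of $X_t$ and $X_u$ given $X_A$. We measure signal strength by

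$$\Delta=\min_{A:\,T\not\subset A}\ \frac1{|T\setminus A|}\sum_{t\in T\setminus A}\frac{\|\sum_{u\in T\setminus A}\Sigma_{tu\cdot A}\,b_u\|^2}{\Sigma_{tt\cdot A}}.\tag{2}$$

This is the average contribution of a missing relevant predictor at the least favourable set $A$. The value at $A=T-t$ is $\Delta_t=\Sigma_{tt\cdot T-t}\|b_t\|^2$. For diagonal $\Sigma$ we have $\Delta=\min_{t\in T}\Delta_t$. If the eigenvalues of $\Sigma$ lie in $[\tau_{\min},\tau_{\max}]$, so do those of its Schur complements, and hence

$$\Delta\ge\frac{\tau_{\min}^2}{\tau_{\max}}\min_{t\in T}\|b_t\|^2.\tag{3}$$

### 2.2. The algorithm

Given $n$ independent observations, let $\hat\lambda_1^A\ge\dots\ge\hat\lambda_q^A$ be the SIR eigenvalues computed from $X_A$, padded with zeros. We use the divisor $n$ in both sample covariance matrices. The eigenvalues are then the squared sample canonical correlations of $X_A$ and $\phi(Y)$. For a working number of directions $1\le K\le q$ and $j\notin A$, put

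$$\mathrm{COP}^{A+j}=n\sum_{i=1}^K\frac{\hat\lambda_i^{A+j}-\hat\lambda_i^A}{1-\hat\lambda_i^{A+j}}.$$

For $j\in A$, put $\mathrm{COP}^{A-j}=\mathrm{COP}^{(A-j)+j}$.

One iteration first adds a maximizer of $\mathrm{COP}^{A+j}$ if the maximum exceeds $c_e$. It then deletes a minimizer of $\mathrm{COP}^{A-j}$ if the minimum is below $c_d$. A set is *terminal* if neither move is possible, and the algorithm stops on reaching such a set. Zhong et al. (2012) start from $K+1$ random predictors. We allow any initial set with at most $Hs$ elements.

## 3. Theoretical Properties

The distribution of $(X,Y)$ may change with $n$, and $p\to\infty$ throughout.

**Condition 1.** Model (1) holds with $d$ fixed and $s\ge1$. The vector $X$ is normal, and the eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. The number $H\ge2$ is fixed, and each slice has probability at least a constant $\pi_0>0$.

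**Condition 2.** Either $K=H-1$, in which case we put $s_K=s$; or $r\le K<H-1$ and $\lambda_r\ge\omega$ for a constant $\omega>0$, in which case we put $s_K=s^2\log(es)$.

**Condition 3.** For a fixed $\epsilon\in(0,1/3)$, we have $0<c_d<c_e\le\epsilon^{-1}\log p$ and

$$\sqrt{n\Delta}\ge\sqrt{c_e}+\sqrt{2\log s}+\epsilon\sqrt{\log p}.$$

Condition 1 is the design assumption of Zhong et al. (2012). Condition 2 asks for a coverage bound only when some eigenvalues are discarded. By (3), Condition 3 holds whenever $\min_{t\in T}\|b_t\|^2\ge C\log p/n$ for a large enough $C$. Constants below depend only on the constants in these conditions.

### 3.1. Selection consistency of COP

**Theorem 3.1.** *Assume Conditions 1–3, $c_d\ge(2+\epsilon)\log p$ and $c_e\ge c_d+\epsilon\log p$. There are constants $c_0,C_0>0$ such that, if $n\ge C_0s_K\log p$, the following hold with probability tending to one.*

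*(a) $T$ is the only terminal set with at most $\bar m$ elements, where $\bar m=\lfloor c_0n/\log p\rfloor$ if $K=H-1$ and $\bar m=\lfloor c_0n/(s\log p)\rfloor$ otherwise.*

*(b) From every initial set with at most $Hs$ elements, COP stops at $T$ within $C_0s\log\{n/(s\log p)\}$ iterations.*

The thresholds involve neither the link function nor $\Sigma$. The following corollary gives a direct comparison with the original theorem.

**Corollary 3.1.** *Assume Condition 1, together with Conditions 6 and 8 of Zhong et al. (2012): for a suitable normalized basis $B$, $\Lambda\Lambda'\succeq\omega I_d$, and the nonzero rows of $B$ have squared norm at least $\varpi n^{-\xi_0}$, with $\varpi>0$ fixed. Take $c_d=3\log p$ and $c_e=4\log p$. With $K=H-1$, COP is selection consistent whenever $\log p=o(n^{1-\xi_0})$. With $K=d$, it is selection consistent if in addition $s^2\log(es)\log p=o(n)$.*

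Indeed, (3) shows that $n\Delta$ is at least of order $n^{1-\xi_0}$, and $\|B\|_F^2\le d/\tau_{\min}$ gives $s=O(n^{\xi_0})$. Both requirements follow from the original restriction on $p$, under which $s^2\le sp=o(n^{1/2})$. For $K=H-1$, the permitted dimension rises from below $n^{1/2-\xi_0}$ to $\exp\{o(n^{1-\xi_0})\}$.

### 3.2. Asymptotic distribution of the selected set

The next theorem removes the margin $\epsilon\log p$ from the thresholds and finds the limiting error probability.

**Theorem 3.2.** *Assume Conditions 1–3 with $K=H-1$ or $K=r$. Suppose that $s=o(p)$ and $s_K(\log p)^{H+3}=o(n)$. Fix $\alpha>0$, define $u$ by $P(\chi_K^2>u)=\alpha/p$, and let*

$$c_e=u+o(1),\qquad c_d=u+o(1),\qquad c_e-c_d\ge c_e^2/n.$$

*With probability tending to one, from every initial set with at most $Hs$ elements, COP stops at*

$$\hat A=T\cup\{j\notin T:\mathrm{COP}^{T+j}>c_e\}.\tag{4}$$

*Moreover, $|\hat A\setminus T|$ converges in distribution to the Poisson law with mean $\alpha$. In particular, $P(\hat A=T)\to e^{-\alpha}$.*

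The right side of (4) is what an oracle would obtain by starting at $T$ and testing each other predictor once. The adaptive search therefore costs nothing asymptotically, although it may pass through many wrong sets. Since $\alpha$ is arbitrary, the theorem locates the transition from failure to success within a window of constant width in the threshold.

### 3.3. Sharpness of the signal condition

**Theorem 3.3.** *Assume Condition 1, $s\le p^{1-\epsilon}$ and $(2-\epsilon)\log p\le c_d\le c_e\le\epsilon^{-1}\log p$. There is a constant $C_0$ such that the following hold if $n\ge C_0s\log p$.*

*(a) Suppose that $s_0\ge1$ indices $t\in T$ satisfy $\sqrt{n\Delta_t}\le\sqrt{c_d}+\sqrt{2\log s_0}-\epsilon\sqrt{\log p}$. For any $K$, the probability that $T$ is terminal tends to zero.*

*(b) Let $K=H-1$ and $c_e\ge(2+\epsilon)\log p$. Let $\Sigma$ be the identity except for a correlation $\rho\in(0,1)$ between the relevant predictors $X_1$ and $X_2$. Suppose that $b_2=-b_1$, that $n\|b_t\|^2\ge C_0\log p$ for the other $t\in T$, and that $\sqrt n(1-\rho)\|b_1\|\le\sqrt{c_e}-\epsilon\sqrt{\log p}$. Then $\Delta=(1-\rho)^2\|b_1\|^2$, and $T\setminus\{1,2\}$ is terminal with probability tending to one.*

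Suppose that $\Sigma$ is diagonal and that $s^{1-o(1)}$ relevant predictors share the weakest signal. For thresholds near $2\log p$, part (a) and Theorem 3.1 place the boundary for COP at

$$\sqrt{n\Delta}=\sqrt{2\log p}+\sqrt{2\log s}.$$

This has the form of the exact recovery boundary in the Gaussian sequence model (Ji and Jin 2012; Butucea et al. 2018). Part (b) shows that cancellation between correlated predictors is a real obstacle: $\Delta$ cannot be replaced by $\min_t\Delta_t$ in Theorem 3.1(a).

## 4. Implementation Issues

### 4.1. Choice of $K$

Taking $K=H-1$ avoids estimating the number of directions and gives the better sample size guarantee. A smaller $K$ lowers $u$ only by an amount of order $\log\log p$.

### 4.2. Choice of $c_e$ and $c_d$

In the setting of Theorem 3.2, fix a target error probability $\alpha_0$ and put $\alpha=-\log(1-\alpha_0)$. The choice $c_e=u$, $c_d=u-u^2/n$ returns $T$ with limiting probability $1-\alpha_0$. No cross-validation is needed.

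## 5. Discussion

The results rely on normality, bounded eigenvalues and fixed slices, and we have not optimized $C_0$ or the power of $\log p$ in Theorem 3.2. As with any method based on SIR, a relevant predictor with $b_t=0$ is outside their scope. For general $\Sigma$, Condition 3 is sufficient, but we do not claim that its constant is necessary. We also do not know whether the factor $s^2$ is needed when $K<H-1$. It enters because noise eigenvalues may occupy the leading positions before all directions have been found.

## Appendix

We write "whp" for "with probability tending to one". Matrix norms are operator norms unless marked $F$. For a set $A$, put

$$D=T\setminus A,\quad F=A\setminus T,\quad a=|D|,\quad f=|F|,\quad m=a+f,\quad h=n\|b_D\|_F^2.$$

We often use the fact that the projection of a standard normal vector on a $k$-dimensional subspace has norm at most $\sqrt k+t$, except with probability $e^{-t^2/2}$.

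### A.1 Reduction to a linear model

We first show that $\Omega\succeq I/(8H^2)$. Let $v$ be a unit eigenvector of $\Lambda'\Lambda$ with eigenvalue $\lambda>0$. The variable $G=v'\Lambda'B'(X-EX)/\sqrt\lambda$ is standard normal, and $E(G-\sqrt\lambda\,v'\phi)^2=1-\lambda$. Since $v'\phi$ takes at most $H$ values, $|G-\sqrt\lambda\,v'\phi|>1/(2H)$ with probability at least $1/2$. This proves the bound. Consequently $b'\Sigma b=\Omega^{-1}-I$ and $\|b\|_F$ are bounded.

That a normal design makes a nonlinear link act like linear regression noise goes back to Brillinger (1982); see also Neykov, Liu and Cai (2016). We need an exact coupling.

**Lemma A.1.** *On an enlarged probability space there are matrices $\mathbf X,\mathbf E,\mathbf Z$ with $n-1$ rows and the following properties. The rows of $\mathbf X$ are independent $N(0,\Sigma)$. The matrix $\mathbf E$ has $q$ columns, is standard normal, and is independent of $\mathbf X$. The columns of $\mathbf Z$ lie in the span of $\mathbf X_T$, and $\|\mathbf Z\|_F=O_P(1)$. Let $P_A$ project on the span of $\mathbf X_A$, and put*

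$$\mathbf Y=\mathbf Xb+\mathbf E+\mathbf Z,\qquad R_A=\mathbf Y'(I-P_A)\mathbf Y/n.$$

*Then whp, for all $A$ with $|A|<n-1$, the numbers $1-\hat\lambda_i^A$ are the eigenvalues of $R_\emptyset^{-1}R_A$.*

*Proof.* Express the centred data in an orthonormal basis of the complement of the constant vector. The predictor matrix becomes $VB'\Sigma+W$, and the matrix of slice contrasts becomes $V\Lambda+U$. Here $V$ is standard normal. The matrix $W$ has independent $N(0,\Sigma-\Sigma BB'\Sigma)$ rows, satisfies $WB=0$, and is independent of $(V,U)$. Since $\phi$ is bounded, $U'U/n=\Omega+O_P(n^{-1/2})$ and $V'U=O_P(n^{1/2})$.

Draw $\mathbf E$ independently. Let $P_V$ project on the span of $V$, and put $U_\perp=(I-P_V)U$, $\mathbf E_\perp=(I-P_V)\mathbf E$ and

$$\Xi=(U_\perp'U_\perp)^{-1/2}(\mathbf E_\perp'\mathbf E_\perp)^{1/2}=\Omega^{-1/2}+O_P(n^{-1/2}).$$

The matrices $U_\perp\Xi$ and $\mathbf E_\perp$ are orthogonal to $V$ and have the same Gram matrix. Hence there is an orthogonal matrix $O$, depending only on $(V,U,\mathbf E)$, with $OV=V$ and $OU_\perp\Xi=\mathbf E_\perp$. On the vanishing event that $\Xi$ is undefined, take $O=I$ and $\mathbf Z=0$.

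Given $(V,U,\mathbf E)$, the matrix $OW$ has the law of $W$. Thus $\mathbf X=VB'\Sigma+OW$ has the required law and is independent of $\mathbf E$. Also $\mathbf XB=V$, so that

$$O(V\Lambda+U)\Xi=\mathbf Xb+\mathbf E+\mathbf Z,\qquad \mathbf Z=V\Lambda(\Xi-\Omega^{-1/2})+P_V(U\Xi-\mathbf E).$$

This $\mathbf Z$ has the stated properties. Canonical correlations are unchanged by $O$ and $\Xi$. ∎

Put $\mathbf E^*=\mathbf E+\mathbf Z$. Let $x_j(A)$ be the unit vector along $(I-P_{A\setminus\{j\}})\mathbf X_j$, and write

$$z_j(A)=\mathbf Y'x_j(A)=\mu_j(A)+e_j(A),\qquad \mu_j(A)=b'\mathbf X'x_j(A),\qquad e_j(A)=\mathbf E^{*\prime}x_j(A).$$

A subscript $J$ denotes the matrix with these vectors as rows, for $j\in J$.

Choose $R_\emptyset$-orthonormal eigenvectors $v_1,\dots,v_q$ of $R_\emptyset^{-1}R_A$, ordered as the $\hat\lambda_i^A$. Let $Q_A$ be the Euclidean projection on the span of the first $K$. Following the likelihood ratio form of Jiang and Liu (2014), define

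$$\Psi(A)=n\sum_{i\le K}\log\frac{1-\hat\lambda_i^A}{1-\hat\lambda_i^T}.$$

**Lemma A.2.** *For $j\notin A$, put $z=z_j(A)$ and $g=\Psi(A)-\Psi(A+j)$. Then $g\ge n\log(1+\mathrm{COP}^{A+j}/n)$ and*

$$\frac{\|Q_Az\|^2}{\lambda_{\max}(R_A)}\le g\le\mathrm{COP}^{A+j}\le\frac{\|Q_{A+j}z\|^2}{\lambda_{\min}(R_{A+j})}.$$

*Proof.* We have $R_{A+j}=R_A-zz'/n$, so $\rho_i=(1-\hat\lambda_i^A)/(1-\hat\lambda_i^{A+j})\ge1$. Therefore $\sum\log\rho_i\le\sum(\rho_i-1)\le\prod\rho_i-1$, with all indices up to $K$. This gives the first claim and the middle inequality.

Let $M=(v_1,\dots,v_K)$ be formed from the eigenvectors for $A$. Poincaré's separation theorem gives $\prod(1-\hat\lambda_i^{A+j})\le\det(M'R_{A+j}M)$. Hence $\prod\rho_i^{-1}\le1-y/n$, where

$$y=z'M(M'R_AM)^{-1}M'z\ge\|Q_Az\|^2/\lambda_{\max}(R_A).$$

Thus $g\ge y$. Using instead the eigenvectors for $A+j$ gives $\prod\rho_i\le1+z'M(M'R_{A+j}M)^{-1}M'z/n$, which yields the last inequality. ∎

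### A.2 A uniform bound on the noise

Fix a small $\delta>0$ and an integer $\bar m\ge Hs$, and put $\nu=\bar m\log p/n$. We assume $\nu\le\nu_0$, where $\nu_0=\nu_0(\delta)\le\delta^2$ is sufficiently small. When Condition 2 is used with $K<q$, we also assume $s\nu\le\nu_0$. **Generic constants $c,C$ do not depend on $\delta$ or $\nu_0$.**

The singular values of an $N\times k$ standard normal matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). Put $\hat\Sigma=\mathbf X'\mathbf X/n$. A union bound gives, whp,

$$\|\hat\Sigma_S-\Sigma_S\|\le C\sqrt\nu\quad(|S|\le4\bar m),\qquad \tfrac12\tau_{\min}I\preceq\hat\Sigma_S\preceq2\tau_{\max}I\quad(|S|\le cn/\log p).\tag{5}$$

We condition on such an $\mathbf X$ and put $\kappa=4\tau_{\max}/\tau_{\min}$. Inverses, Schur complements and normalization to unit diagonal are Lipschitz in operator norm on matrices with this range of eigenvalues.

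For $J\cap A=\emptyset$, the Gram matrix of $\{x_j(A):j\in J\}$ is the normalized Schur complement $\hat\Sigma_{JJ\cdot A}$. For $J\subset A$, it is the normalized inverse of $\hat\Sigma_{JJ\cdot A\setminus J}$. In both cases its eigenvalues lie in $[1/\kappa,\kappa]$.

**Lemma A.3.** *For $\theta\in(0,1)$ there is $L=L(\theta,\kappa)$ with the following property. If $m\ge1$, $s+Lm\le cn/\log p$ and $\|x\|\le1$, the vectors $(I-P_A)x$ with $|A\triangle T|\le m$ are covered by $e^{Lm}$ balls of radius $\theta$.*

*Proof.* Put $\chi_k=\mathbf X_k/\sqrt{2n\tau_{\max}}$ and $\mathcal S_A=\sum_{k\in A}\chi_k\chi_k'$. The nonzero eigenvalues of $\mathcal S_A$ lie in $[1/\kappa,1]$. Choose $I_0\ge1$ with $(1-1/\kappa)^{I_0}\le\theta/2$. Then $(I-\mathcal S_A)^{I_0}x$ is within $\theta/2$ of $(I-P_A)x$.

Let $\theta_1=\theta/(2I_0)$ and $\mathcal K(y)=\{k:|\chi_k'y|>\theta_1/\sqrt m\}$. If $\|y\|\le2$, then $|\mathcal K(y)|\le4m/\theta_1^2$. Otherwise a subset of size $\lfloor4m/\theta_1^2\rfloor+1$ would violate the upper eigenvalue bound in (5).

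Put $\sigma_k=-1$ for $k\in T$ and $\sigma_k=1$ otherwise. Starting from $y_0=x$, define

$$y_{i+1}=(I-\mathcal S_T)y_i-\sum_{k\in(A\triangle T)\cap\mathcal K(y_i)}\sigma_k\chi_k\chi_k'y_i.$$

This differs from $(I-\mathcal S_A)y_i$ by at most $m$ terms, each with coefficient at most $\theta_1/\sqrt m$ in absolute value. The difference thus has norm at most $\theta_1$. By induction, $\|y_i-(I-\mathcal S_A)^ix\|\le i\theta_1$ and $\|y_i\|\le2$ for $i\le I_0$. Given $y_i$, there are at most $2^{4m/\theta_1^2}$ possible values of $y_{i+1}$. The possible values of $y_{I_0}$ are the required centres. ∎

Put $\ell(J)=|J|\log(s/|J|)$ if $J\subset T$, and $\ell(J)=|J|\log(p/|J|)$ otherwise, with $\ell(\emptyset)=0$.

**Lemma A.4.** *Whp, the following hold for all $1\le m\le3\bar m$ and all $A$ with $|A\triangle T|\le m$.*

*(i) If $J\cap A=\emptyset$ and $|J|\le m$, then $\|(P_{A\cup J}-P_A)\mathbf E^*\|_F\le\sqrt{2\ell(J)}+\delta\sqrt{m\log p}$.*

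*(ii) If $J=D$ or $J=F$, then $\|e_J(A)\|_F\le\sqrt{2\ell(J)}+\delta\sqrt{m\log p}$.*

For $|J|=1$, bounds of this type were obtained by Bachoc, Blanchard and Neuvial (2018), with $\delta$ governed by a restricted isometry constant. Here $\delta$ is arbitrarily small for any fixed condition number, because (5) holds for sets much larger than $m$.

*Proof.* (i) Let $w$ have unit Frobenius norm and $q$ columns in the range of $P_{A\cup J}-P_A$. Each column equals $(I-P_A)x$ for some $x$ in the span of $\mathbf X_J$ with $\|x\|\le\sqrt\kappa$. Take a fine net of this ball, which has dimension at most $m$, and apply Lemma A.3 to each net point after scaling.

For any $\theta\in(0,1)$ we obtain a family $\mathcal N(J,m)$ of at most $e^{Lm}$ matrices of Frobenius norm at most $1+\theta$, with $L=L(\theta,\kappa,q)$. The family does not depend on $A$ or $\mathbf E$, and each such $w$ is within $\theta$ of some member $\tilde w$.

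There are at most $e^{\ell(J)+m}$ sets $J$ of a given size and type. Therefore, except with probability $\sum_m2mp^{-\theta^2m/2}=o(1)$, all members of all these families satisfy

$$\langle\tilde w,\mathbf E\rangle\le(1+\theta)\{2\ell(J)+2(L+1)m+\theta^2m\log p\}^{1/2}.$$

The remainder $w-\tilde w$ lies in a subspace of dimension at most $qm+1$ determined by $(A,J,\tilde w)$. For large $p$ there are at most $p^{3m}$ such subspaces. Whp, for every $m$, the projection of $\mathbf E$ on each has norm at most $3\sqrt{m\log p}$.

Since $\ell(J)\le m\log p$, we get $\langle w,\mathbf E\rangle\le\sqrt{2\ell(J)}+8\theta\sqrt{m\log p}$ for large $p$. Take $\theta=\delta/9$ and use $\|\mathbf Z\|_F=O_P(1)$.

(ii) Assign the indices of $J$ independently and uniformly to $k$ groups $J_1,\dots,J_k$, and put $w_i=\sum_{j\in J_i}x_j(A)e_j(A)'$. Two distinct indices share a group with probability $1/k$, and the Gram matrix of the $x_j(A)$ has norm at most $\kappa$. So some assignment satisfies

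$$\sum_i\|w_i\|_F^2\le(1+\kappa/k)\|e_J\|_F^2.$$

The columns of $w_i$ lie in the range of $P_{A\cup J_i}-P_A$ when $J=D$, and of $P_A-P_{A\setminus J_i}$ when $J=F$. Also $\|e_J\|_F^2=\sum_i\langle w_i,\mathbf E^*\rangle$, and concavity gives $\sum_i\ell(J_i)\le\ell(J)+m\log k$. Apply (i) with $\delta_1$ in place of $\delta$, followed by the Cauchy–Schwarz inequality:

$$\|e_J\|_F\le\sqrt{1+\kappa/k}\,\Big\{\sqrt{2\ell(J)+2m\log k}+\delta_1\sqrt{km\log p}\Big\}.$$

Choose $k$ large and then $\delta_1$ small. ∎

### A.3 Terminal sets and the search path

The following bounds hold whp for all $|A|\le\bar m+1$. Lemma A.4(i) with the empty base set gives $\|P_{A\cup T}\mathbf E^*\|_F^2\le Cn\nu$. The matrices $\mathbf E^{*\prime}\mathbf E^*/n$ and $R_\emptyset$ are within $O_P(n^{-1/2})$, and so within $\sqrt\nu$, of $I$ and $\Omega^{-1}$. Since $R_{A\cup T}\preceq R_A\preceq R_\emptyset$ and $(I-P_A)\mathbf Xb=(I-P_A)\mathbf X_Db_D$,

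$$1-C\sqrt\nu\le\lambda_{\min}(R_A),\qquad \lambda_{\max}(R_A)\le1+C\sqrt\nu+C\sqrt{h/n}\le C.\tag{6}$$

Next, $\mu_D=\sqrt n\,\mathrm{diag}(\hat S)^{-1/2}\hat Sb_D$ with $\hat S=\hat\Sigma_{DD\cdot A}$. For $j\in F$, the vector $x_j(A)$ is orthogonal to $\mathbf X_{A\cap T}$. Hence (2) and (5) give

$$\|\mu_D\|_F\ge c\sqrt h,\qquad \|\mu_D\|_F\ge(1-C\delta)\sqrt{na\Delta},\qquad \|\mu_F\|_F\le C\sqrt h.\tag{7}$$

Let $\Pi_0$ project on the row space of $b$.

**Lemma A.5.** *Under Conditions 1 and 2, there is a constant $c_1>0$ such that the following hold whp.*

*(i) If $|A|\le\bar m+1$, and $K=q$ or $h\le c_1n$, then $\|\Pi_0(I-Q_A)\|\le C\sqrt\nu$.*

*(ii) If $|A|\le\bar m$, $K<q$ and $h>c_1n$, then $\max_{t\in D}\mathrm{COP}^{A+t}\ge cn/s$.*

*Proof.* For $K=q$ we have $Q_A=I$, so let $K<q$. If $\Pi_0v=0$, then $\|P_A\mathbf Yv\|^2\le Cn\nu\|v\|^2$. The Courant–Fischer theorem thus gives $\hat\lambda_{K+1}^A\le\hat\lambda_{r+1}^A\le C\nu$.

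(i) For a unit vector $v$ in the range of $\Pi_0$ and a small enough $c_1$,

$$\|P_A\mathbf Yv\|\ge\|\mathbf Xbv\|-\|\mathbf X_Db_Dv\|-C\sqrt{n\nu}\ge\sqrt{n\omega}/2.$$

On the other hand, $\|P_A\mathbf Yv\|\le C\sqrt{n\nu}\|v\|$ for $v$ in the span of $v_{K+1},\dots,v_q$. Splitting such a $v$ along $\Pi_0$ shows that $\|\Pi_0v\|\le C\sqrt\nu\|v\|$. The range of $I-Q_A$ consists of the vectors $R_\emptyset v$ for these $v$. Since $R_\emptyset$ is within $\sqrt\nu$ of $I+b'\Sigma b$, which commutes with $\Pi_0$, the claim follows.

(ii) By (7) and Lemma A.4, $\|z_D\|_F\ge c\sqrt n$. So some $t\in D$ has $\|z_t\|^2\ge cn/s$. Adding $t$ increases the sum of all $q$ eigenvalues by $z_t'R_\emptyset^{-1}z_t/n\ge c/s$. The last $q-K$ eigenvalues account for at most $C\nu\le C\nu_0/s$ of this increase. Finally, $\mathrm{COP}^{A+t}$ is at least $n$ times the remaining increase. ∎

The rows of $\mu_D$ lie in the range of $\Pi_0$. In case (i), with $D\ne\emptyset$, Lemmas A.2 and A.4 therefore give

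$$(1-C\delta)\|\mu_D\|_F\le\Big\{a\,\lambda_{\max}(R_A)\max_{t\in D}\mathrm{COP}^{A+t}\Big\}^{1/2}+\sqrt{2a\log s}+\delta\sqrt{m\log p}.\tag{8}$$

**Lemma A.6.** *Under Conditions 1–3, whp every terminal set $A\ne T$ with $|A|\le\bar m$ satisfies*

$$a\le C\delta^2m,\qquad h\le C\delta^2m\log p,\qquad \min_{j\in F}\|z_j(A)\|^2\ge(1-C\delta)c_d,$$

$$\sqrt{c_d}\le\sqrt{2\log(p/f)}+C\delta\sqrt{\log p}.\tag{9}$$

*Proof.* The first two bounds are trivial if $a=0$, so suppose $a\ge1$. Case (ii) of Lemma A.5 cannot occur, because $cn/s\ge c\log p/\nu_0>c_e$. Thus (8) holds, and the maximum in it is at most $c_e$. With (6) and (7), this first gives $h\le Cm\log p$, and hence $\lambda_{\max}(R_A)\le1+C\delta$. Using (8) again,

$$\sqrt{na\Delta}\le\sqrt a\,(\sqrt{c_e}+\sqrt{2\log s})+C\delta\sqrt{m\log p}.$$

Condition 3 now yields $a\le C\delta^2m$, and (8) then yields $h\le C\delta^2m\log p$. In particular $f\ge m/2$.

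No $j\in F$ can be deleted, so Lemma A.2 and (6) give the third bound. Finally, (7) and Lemma A.4(ii) give

$$(1-C\delta)\sqrt{fc_d}\le\|z_F\|_F\le C\sqrt h+\sqrt{2f\log(p/f)}+\delta\sqrt{m\log p},$$

which proves (9). ∎

The geometric decrease used next is standard for greedy regression (Das and Kempe 2011; Zhang 2011). Put $\tilde\Psi(A)=\Psi(A)+c_d|A|$ and $x=n/(s\log p)$.

**Lemma A.7.** *Assume Conditions 1–3 and $c_e-c_d\ge c_e^2/n$. There are constants $C_1,C_2$ such that, with $m_1=Hs+\lceil C_1s\log x\rceil<\bar m$, the following hold whp.*

*(i) From any initial set of size at most $Hs$, COP reaches a set with $\tilde\Psi\le C_2m_1\log p$ within $m_1$ iterations, without exceeding size $m_1$.*

*(ii) Every deletion lowers $\tilde\Psi$. Every addition lowers it by at least $(c_e-c_d)/2$.*

*(iii) For $|A|\le\bar m$, $\ \Psi(A)\ge-(1+C\sqrt\nu)\|(P_{A\cup T}-P_T)\mathbf E\|_F^2$.*

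*Proof.* Part (ii) follows from Lemma A.2 and $n\log(1+c_e/n)\ge c_e-c_e^2/(2n)$.

For $A\subset A'$, monotonicity of each eigenvalue gives

$$0\le\Psi(A)-\Psi(A')\le n\log\frac{\det R_A}{\det R_{A'}}\le\frac{\|(P_{A'}-P_A)\mathbf Y\|_F^2}{\lambda_{\min}(R_{A'})}.$$

Applied to $T\subset A\cup T$, together with $\Psi(A)\ge\Psi(A\cup T)$, this proves (iii). Applied to $A\subset A\cup T$, together with $\Psi(A\cup T)\le0$, it gives

$$\Psi(A)\le C(h+m\log p)\le Cn.$$

Now suppose that $|A|\le m_1$ and $\Psi(A)>C_3m_1\log p$, with $C_3$ a large constant. Since $m\le2m_1$, we have $h\ge c\Psi(A)$, and $h$ exceeds a large multiple of $m\log p$. Either (7) and (8), or Lemma A.5(ii), then gives

$$\max_t\mathrm{COP}^{A+t}\ge c\Psi(A)/s>c_e.$$

An addition takes place, and by Lemma A.2 it lowers $\Psi$ by at least $c\Psi(A)/s$. The following deletion, if any, raises $\Psi$ by less than $c_d$, which is at most half of that amount. So each such iteration multiplies $\Psi$ by at most $1-c/s$. Initially $\Psi\le Cn=Cxs\log p$. Hence $\Psi\le C_3m_1\log p$ within $\lceil C_1s\log x\rceil$ iterations, and (i) follows. ∎

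### A.4 Proof of Theorem 3.1

Choose $\delta$ small in terms of $\epsilon$, put $c_0=\nu_0(\delta)$, and take $\bar m$ as in the theorem. For large $C_0$, the assumption $n\ge C_0s_K\log p$ makes $\bar m$ exceed any prescribed multiple of $m_1$. This holds because $(\log x)/x$ is then small, and so is $s(\log x)/x$ when $K<q$. The assumption also gives $c_e-c_d\ge c_e^2/n$.

Inequality (9) contradicts $c_d\ge(2+\epsilon)\log p$. Thus no set other than $T$ with at most $\bar m$ elements is terminal.

Lemmas A.7(iii) and A.4(i) give $\Psi(A)\ge-(2+\epsilon/2)f\log p$. Hence

$$\tilde\Psi(A)\ge(\epsilon/2)|A|\log p\qquad(|A|\le\bar m).$$

Once $\tilde\Psi\le C_2m_1\log p$, the search therefore cannot reach size $\bar m$, and it can make at most $2C_2m_1/\epsilon$ further additions. The number of deletions is at most $Hs$ plus the number of additions. So COP stops after $O(m_1)$ iterations at a terminal set with fewer than $\bar m$ elements, and this set must be $T$. ∎

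### A.5 Proof of Theorem 3.2

Take $\bar m=\lceil s+(\log p)^H+C_2m_1\log p\rceil+1$. The sample size assumption gives $x/(\log p)^{H+2}\to\infty$, and $x\ge s(\log p)^4$ eventually when $K<q$. It follows that $\nu\log^2p\to0$, and that $s\nu\to0$ when $K<q$. The preceding lemmas therefore apply for every fixed small $\delta$. Note also that $u=(2+o(1))\log p$ and $u\ge2\log p-\log\log p-O(1)$.

Put $\Pi=I$ if $K=q$, and $\Pi=\Pi_0$ otherwise. For $j\notin T$, let

$$g_j=\Pi z_j(T)=\Pi\mathbf E'x_j(T),\qquad \mathcal E=\{j\notin T:\|g_j\|^2>u\}.$$

Given $\mathbf X$, each $\|g_j\|^2$ is exactly $\chi^2_K$.

*Step 1: the search stops.* We use $P(\chi_k^2\ge y)\le(ey/k)^{k/2}e^{-y/2}$ for $y\ge k$. The probability that some $F\subset T^c$ of size $f$ has $\|(P_{T\cup F}-P_T)\mathbf E\|_F^2>f(2\log p-\log f)$ is at most

$$\exp\big[f\{1-\tfrac12\log f+\tfrac q2\log(2e\log p/q)\}\big].$$

This is at most $e^{-f}$ when $f\ge(\log p)^H$ and $p$ is large. By Lemma A.7(iii), whp every set of size $\bar m$ then has

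$$\tilde\Psi\ge f\{\log f-\log\log p-O(1)\}\ge f>C_2m_1\log p.$$

By Lemma A.7(i) and (ii), COP never reaches size $\bar m$. It cannot cycle, so it stops.

*Step 2: a cluster inequality.* Splitting a set of predictors into components of a thresholded dependence graph is an idea of Ji and Jin (2012) and Jin, Zhang and Zhang (2014). We use a graph with a polynomially small threshold.

Let $\gamma=1/(18\kappa^2)$ and $\Gamma=\Sigma_T^{-1}\Sigma_{TT^c}$. Join distinct $j,k\notin T$ if $|\Sigma_{jk\cdot T}|>p^{-\gamma}$. Join $t\in T$ to $j\notin T$ if $|\Gamma_{tj}|>p^{-\gamma}$. Both matrices have bounded norm, so all degrees are at most $Cp^{2\gamma}$. Put $\eta=p^{-\gamma/2}+\sqrt\nu$, so that $\eta\log p\to0$.

Consider a set $A$ with $|A|\le\bar m+1$ and $m\le p^{\gamma/2}$, and the components of the subgraph on $D\cup F$. Let $F_D$ be the part of $F$ in components that meet $D$. Call the other components *free*, and let $N$ be their number. Let $F_0$ be the set of free singletons, and put $f_1=f-|F_0|$.

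To specify $A$, we may list $D$, then one root of each free component, and then the remaining $f-N\le f_1$ indices, each adjacent to an earlier one. For large $p$, the number of sets with given $(m,a,N,f_1)$ is thus at most

$$p^{a+N+3\gamma f_1}.\tag{10}$$

We have

$$\Sigma_{FF\cdot A\cap T}=\Sigma_{FF\cdot T}+\Gamma_{DF}'\,\Sigma_{DD\cdot A\cap T}\,\Gamma_{DF}.$$

By (5) and the definition of the graph, $\hat\Sigma_{FF\cdot A\cap T}$ is within $C\eta$ of a block diagonal matrix. Its blocks correspond to $F_D$ and the free components, and its entry at $j\in F_0$ is $\Sigma_{jj\cdot T}$. Consequently the Gram matrix $\mathcal G$ of $\{x_j(A):j\in F\}$ is within $C\eta$ of a block diagonal correlation matrix with eigenvalues in $[1/\kappa,\kappa]$. When $D=\emptyset$, the same is true of the Gram matrix of $\{x_j(T):j\in F\}$.

For either Gram matrix, any matrix $z$ whose rows have squared norm at least $y$ satisfies

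$$\mathrm{tr}(z'\mathcal G^{-1}z)\ge(1-C\eta)\,y\,(N+6\gamma f_1).\tag{11}$$

To see this, replace $\mathcal G$ by the block diagonal matrix. A singleton block contributes at least $y$, and a block of size $k$ contributes at least $ky/\kappa\ge6\gamma ky$. If $k\ge2$, restriction to two of its indices shows that it also contributes at least $2y/(2-1/\kappa)\ge\{1+1/(2\kappa)\}y$. Average the bound $ky/\kappa$ and this one with weights $1/(2\kappa+1)$ and $2\kappa/(2\kappa+1)$. The result is at least $(1+6\gamma k)y$. Summing over blocks proves (11).

*Step 3: the Poisson limit for $\mathcal E$.* We use the method of moments, with a normal comparison in the manner of Berman (1964). Fix $k$, and condition on $\mathbf X$ satisfying (5).

There are $(1+o(1))p^k$ ordered $k$-tuples in $T^c$ without edges. For each of them, the covariance matrix of the $g_j$, viewed in $\mathbb R^{Kk}$, is within $C\eta$ of the identity. The joint density is therefore $1+o(1)$ times the standard normal density on a ball of squared radius $C_k\log p$. For large $C_k$, the complement of this ball has probability $o(p^{-k})$ under both laws. So the tuple lies in $\mathcal E$ with probability $(1+o(1))(\alpha/p)^k$, uniformly.

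A tuple with an edge has $f_1\ge2$. The form $\mathrm{tr}(g'\mathcal G^{-1}g)$ is $\chi^2_{Kk}$, so by (11) the tuple lies in $\mathcal E$ with probability at most $p^{-N-6\gamma f_1+o(1)}$. By (10), such tuples contribute $o(1)$ in total.

Thus the $k$th factorial moment of $|\mathcal E|$ tends to $\alpha^k$, and $|\mathcal E|$ has a Poisson limit. The case $k=2$ also shows that whp $\mathcal E$ contains no edge.

Two further facts follow from first moments and the $\chi^2$ tail. The count $N_*=\#\{j\notin T:\|g_j\|^2\ge u-1\}$ is $O_P(1)$. For any deterministic sequence $\epsilon_n\to0$, whp no $\|g_j\|^2$ lies within $\epsilon_n$ of $u$.

*Step 4: most of a terminal set's errors are free singletons.* Let $A\ne T$ be terminal, with $|A|\le\bar m$. By (9), $\log f\le C\delta\log p$, so $m\le2f\le p^{\gamma/2}$ for small $\delta$. Lemma A.6 and (11) give

$$\|(P_A-P_{A\cap T})\mathbf Y\|_F^2=\mathrm{tr}(z_F'\mathcal G^{-1}z_F)\ge(2-C\delta)(N+6\gamma f_1)\log p.$$

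A union bound based on (10) shows that, except with probability $\sum_m(m+1)^3p^{-\delta m}=o(1)$, all sets considered in Step 2 satisfy

$$\|(P_A-P_{A\cap T})\mathbf E\|_F\le\sqrt{qm}+\{2(a+N+3\gamma f_1+\delta m)\log p\}^{1/2}.$$

With the bounds on $a$, $h$ and $\mathbf Z$, this gives

$$\|(P_A-P_{A\cap T})\mathbf Y\|_F^2\le(2N+6\gamma f_1+C\delta m)\log p.$$

Comparing the two bounds, we conclude that

$$a+f_1\le C\delta m.\tag{12}$$

*Step 5: free singletons behave as they do at $T$.* Let $A$ be as in Step 2, with $h\le Cm\log p$. We claim that the matrix with columns $x_j(A)-x_j(T)$, $j\in F_0$, has norm at most $C\eta$.

Put $\tilde X=(I-P_{A\cap T})\mathbf X_F/\sqrt n$. The vectors $x_j(A)$ are the normalized columns of $\tilde X(\tilde X'\tilde X)^{-1}$. By the block structure in Step 2, those indexed by $F_0$ form a matrix within $C\eta$ of the one with columns $\tilde X_j/\sqrt{\Sigma_{jj\cdot T}}$. Next,

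$$\tilde X_{F_0}-(I-P_T)\mathbf X_{F_0}/\sqrt n=(I-P_{A\cap T})\mathbf X_D\hat\Gamma_{DF_0}/\sqrt n,$$

where $\hat\Gamma$ is the sample version of $\Gamma$, and $\|\hat\Gamma_{DF_0}\|\le C\eta$. Finally, $\|(I-P_T)\mathbf X_j\|^2/n=\Sigma_{jj\cdot T}+O(\eta)$. This proves the claim.

All these vectors lie in the range of $P_{A\cup T}-P_{A\cap T}$. By Lemma A.4(i), the projection of $\mathbf Y$ on that range has Frobenius norm at most $C\sqrt{m\log p}$. Hence

$$\sum_{j\in F_0}\|z_j(A)-z_j(T)\|^2\le C\eta^2m\log p,\qquad \sum_{j\in F}\|z_j(A)\|^2\le Cm\log p.\tag{13}$$

The projections $Q_A$ and $\Pi$ have equal rank, so Lemma A.5(i) gives $\|Q_A-\Pi\|\le C\eta$. The same holds at $A-j$ for $j\in F$. Lemma A.2 and (6) then give

$$\big|\,\mathrm{COP}^{A-j}-\|\Pi z_j(A)\|^2\,\big|\le C\eta\|z_j(A)\|^2\qquad(j\in F).\tag{14}$$

*Step 6: conclusion.* Let $A\ne T$ be terminal, with $|A|\le\bar m$. By (12), (13) and Markov's inequality, at least $m/4$ indices $j\in F_0$ satisfy both $\|z_j(A)-z_j(T)\|\le C\eta\sqrt{\log p}$ and $\|z_j(A)\|\le C\sqrt{\log p}$. For them, (14) gives

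$$c_d\le\mathrm{COP}^{A-j}=\|g_j\|^2+O(\eta\log p).$$

Therefore $m\le4N_*$ for large $n$.

Given $\zeta>0$, choose $m_0$ with $\limsup P(4N_*>m_0)\le\zeta$. Then choose $\delta$ so small that $C\delta m_0<1$ in (12). On the event $4N_*\le m_0$, we obtain $D=\emptyset$ and $F=F_0$.

For any edge-free $F\subset T^c$ with at most $m_0+1$ elements, (13) and (14) give, uniformly,

$$\mathrm{COP}^{(T\cup F)-j}=\|g_j\|^2+o(1)\qquad(j\in F).\tag{15}$$

Whp no $\|g_j\|^2$ is close to $u$, so $F\subset\mathcal E$ for every terminal set, including trivially $A=T$. If some $k\in\mathcal E\setminus F$ existed, then $F+k$ would be edge-free, and (15) would give $\mathrm{COP}^{A+k}>c_e$. Hence $F=\mathcal E$. Applied to single indices, (15) also identifies $\mathcal E$ with $\{j\notin T:\mathrm{COP}^{T+j}>c_e\}$.

Since $\zeta$ is arbitrary, Steps 1 and 3 complete the proof. ∎

### A.6 Proof of Theorem 3.3

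Take $\bar m=Hs$. We use (5), (6) and Lemmas A.2 and A.4, none of which needs Condition 2 or 3.

(a) Let $T_0$ be the set of the $s_0$ indices, and put $y=\sqrt{2\log s_0}$. The normalized matrix $\Sigma_T^{-1}$ has norm at most $\kappa$, so each row has at most $\kappa^2/\delta^2$ entries exceeding $\delta$ in absolute value. Greedy selection and (5) give at least $s_0\delta^2/\kappa^2$ indices in $T_0$ whose vectors $x_t(T)$ have pairwise inner products at most $C\delta$ in absolute value.

Let $w_t$ be a unit vector along $b_t$, chosen arbitrarily if $b_t=0$. Slepian's inequality compares the variables $-w_t'\mathbf E'x_t(T)$ on this subset with equicorrelated normal variables of correlation $C\delta$. It shows that whp some $t\in T_0$ has

$$-w_t'e_t(T)\ge y-C\delta\sqrt{\log p}.$$

A union bound gives $\|e_t(T)\|\le y+\delta\sqrt{\log p}$ for all $t\in T_0$, whp. For the chosen $t$, these two bounds imply $\|e_t(T)+yw_t\|^2\le C\delta\log p$.

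Now $\mu_t(T)$ is a nonnegative multiple of $w_t$, with norm at most $(1+C\delta)\sqrt{n\Delta_t}$. Also $y^2\le(2-2\epsilon)\log p$. Hence, for small $\delta$,

$$\|z_t(T)\|\le\big|\,\|\mu_t(T)\|-y\,\big|+C\sqrt{\delta\log p}\le\sqrt{c_d}-c\sqrt{\log p}.$$

Lemma A.2 and (6) give $\mathrm{COP}^{T-t}<c_d$.

(b) In (2), the terms for indices 1 and 2 equal $(1-\rho)^2\|b_1\|^2$ when both are missing. They equal the larger value $(1-\rho^2)\|b_1\|^2$ when only one is missing. The other terms are larger than the first value for large $C_0$. This gives $\Delta$.

Let $A=T\setminus\{1,2\}$. Then $h\le C\log p$, since $1-\rho\ge\tau_{\min}$. By (5) and a union bound, whp

$$\|z_j(A)\|\le\sqrt{n\Delta}+C\delta\sqrt{\log p}\quad(j=1,2),\qquad \|z_j(A)\|\le(\sqrt2+C\delta)\sqrt{\log p}\quad(j\notin T).$$

By Lemma A.2 and (6), no addition is possible. For $t\in A$, we have $\|z_t(A)\|\ge c\sqrt n\|b_t\|-C\sqrt{\log p}$. Hence $\mathrm{COP}^{A-t}\ge c\|z_t(A)\|^2\ge c_d$ when $C_0$ is large, and no deletion is possible. ∎
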